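\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Deterministic Bounds for Multiclass FIFO: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a work-conserving FIFO server that serves class $n$ at constant rate $C_n$, the traffic of that class obeying a leaky bucket with rate $r_n$ and burst $\sigma_n$. Jiang proved that if the load $\sum_n r_n/C_n$ is at most one, then $\sum_n \sigma_n/C_n$ is a tight delay bound. We prove this without busy periods: the traffic constraint shows that one explicit back-to-back schedule is feasible, and FIFO never falls behind it. The same comparison gives Jiang's backlog bound under the same condition. It also gives his guaranteed rate and service curve for a class, with a sharper latency, when the other classes have load below one. No result of network calculus is used.
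\end{abstract}

\section{Introduction}\label{sec-1}

In a multiclass FIFO system, all packets wait in one queue and leave in order of arrival, but the rate at which a packet is sent depends on its class. A base station sending to users with unequal channels is an example.

For leaky-bucket traffic of total load at most one, Jiang \cite{Jiang13} obtained a tight delay bound for this system, extending the single-class bound of Cruz \cite{Cruz91}. He also obtained a backlog bound and, for any class whose competitors have load below one, a guaranteed rate and a service curve. His proofs use two busy period analyses, a reference system, and several theorems of network calculus.

This paper replaces those tools by one observation. To show that a packet leaves by time $T$, place it and all its predecessors back to back so that they end exactly at $T$. If no packet is placed before its arrival, then FIFO also finishes by $T$. Each of the four results follows by choosing $T$, and the last two come out sharper than in \cite{Jiang13}. Comparisons of this kind are standard in scheduling \cite{Horn74, KT06}. The contribution here is their use to obtain a short, self-contained proof of all four results.

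Sec.~\ref{sec-2} fixes the model and Sec.~\ref{sec-3} reviews the known proofs. Sec.~\ref{sec-4} states and proves the results and compares the arguments. Sec.~\ref{sec-5} concludes and records the origin of the ideas used.

\section{The System Model}\label{sec-2}

\subsection{The System Model}

The model is that of \cite{Jiang13}. A single work-conserving FIFO server, initially empty and with unlimited buffer, is shared by $N$ classes. Class $n$ is served at constant rate $C_n>0$, and its packets have length at most $L_n$. Write $C_{max}=\max_n C_n$. Time may be continuous, or slotted as in \cite{Jiang13}, in which case arrival and service times are integers. Finitely many packets arrive in any bounded interval.

Number the packets of all classes $1,2,\dots$ in order of arrival, with ties in any order. Packet $j$ has arrival time $a_j\ge 0$ and length $l_j>0$. If its class is $n$, its service time is $w_j=l_j/C_n$. Its service begins as soon as it has arrived and its predecessor has left, so its departure time is
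\begin{equation}\label{eq-fifo}
d_j=\max\{a_j,d_{j-1}\}+w_j, \qquad d_0=0 .
\end{equation}
We write $W(k,j)=w_k+\dots+w_j$, an empty sum being zero.

Let $A_n(s,t)$ be the total length of the class $n$ packets arriving in the closed interval $[s,t]$, and $A_n(t)=A_n(0,t)$. Let $A_n^*(t)$ be the total length of those with $d_j\le t$. The leaky-bucket constraint, with $r_n,\sigma_n\ge0$, is
\begin{equation}\label{eq-lb}
A_n(s,t)\le r_n(t-s)+\sigma_n \qquad (0\le s\le t).
\end{equation}
The total load and the total burst, measured in service time, are
$$
\rho=\sum_n\frac{r_n}{C_n}, \qquad S=\sum_n\frac{\sigma_n}{C_n}.
$$
When a class $n$ has been singled out, $\bar\rho$ and $\bar S$ denote the same sums over the other classes.

\subsection{Performance Metrics of Interest}

(i) The \emph{delay} of packet $j$ is $d_j-a_j$.

(ii) Packet $j$ is \emph{present} at time $t$ if $a_j\le t<d_j$. The \emph{backlog} $B(t)$ is the total length of the packets present at $t$.

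(iii) Given a rate $R>0$, the clock value of a class $n$ packet $j$ is
\begin{equation}\label{eq-grc}
G_j=\max\{a_j,G_{j'}\}+l_j/R,
\end{equation}
where $j'$ is the previous class $n$ packet, and $G_{j'}=0$ if there is none. Class $n$ has \emph{guaranteed rate} $R$ with \emph{error term} $E$ if $d_j\le G_j+E$ for all its packets \cite{GR}.

(iv) Class $n$ has \emph{service curve} $\beta$ if, for all $t\ge0$,
$$
A_n^*(t)\ge\inf_{0\le s\le t}\{A_n(s)+\beta(t-s)\}.
$$
This definition comes with the usual convention $A_n(0)=0$ \cite{NetCal}, without which no $\beta\ge0$ could satisfy it at $t=0$. The convention is needed only in Th.~\ref{th-sc}.

\section{Existing Proofs and the Limitations}\label{sec-3}

Nothing in this section is used in our proofs. We know of two short routes to the delay bound $S$ under $\rho\le1$.

The first is that of \cite{Jiang13}, repeated by Jiang and Misra \cite[Th.~1]{JM16}. One locates the start of the busy period containing the packet and expresses the departure time through the service given to each class since then. FIFO order and the emptiness of the system just before that start bound this service by arrivals, and (\ref{eq-lb}) is then applied.

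The second regards $w_j$ as a packet length at a unit-rate server and uses the textbook delay bound for guaranteed rate nodes \cite[Sec.~2.1]{NetCal}. Its proof first solves Lindley's recursion (\ref{eq-fifo}) \cite{Lindley52} in the form
\begin{equation}\label{eq-closed}
d_j=\max_{1\le k\le j}\{a_k+W(k,j)\},
\end{equation}
and then applies the traffic constraint at a maximizing index.

\subsection{The Limitations}

Both routes derive an exact expression for the departure time before estimating it, although only an upper bound is wanted. Moreover, the other three results of \cite{Jiang13} each take further machinery. The backlog bound uses the service curve implied by a delay bound, a reference system, the service curve of a packetized constant-rate server, and the backlog theorem of network calculus. The guaranteed rate takes a second busy period analysis. The service curve is obtained by citing a conversion theorem \cite{Jiang03, NetCal}.

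\section{Main Results}\label{sec-4}

The theorems are numbered as in \cite{Jiang13}, and all concern the system of Sec.~\ref{sec-2}.

\subsection{Summary of Main Results}

\begin{theorem}\label{th-db}
(i) {\bf Delay Bound:} If $\rho\le1$, every packet $j$ satisfies
$$
d_j-a_j\le S=\sum_n\frac{\sigma_n}{C_n}.
$$
The bound is tight: it is attained when every class $n$ sends $\sigma_n$ bits at one common instant and nothing else.
\end{theorem}

\begin{theorem}\label{th-bb}
(ii) {\bf Backlog Bound:} If $\rho\le1$, then for all $t\ge 0$,
$$
B(t)\le\min\Big\{\sum_n(r_nS+\sigma_n),\ \ C_{max}\Big(S+\rho\max_n\frac{L_n}{C_n}\Big)\Big\}.
$$
\end{theorem}

\begin{theorem}\label{th-gr}
(iii) {\bf Guaranteed Rate:} If $\bar\rho<1$ for class $n$, then this class has guaranteed rate $R=(1-\bar\rho)C_n$ with error term $\bar S$.
\end{theorem}

\begin{theorem}\label{th-sc}
(iv) {\bf Service Curve:} If $\bar\rho<1$ for class $n$ and $A_n(0)=0$, then this class has the service curve
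$$
\beta(t)=[R\,(t-\bar S)-L_n]^+, \qquad R=(1-\bar\rho)C_n .
$$
\end{theorem}

Th.~\ref{th-db} and Th.~\ref{th-bb} are Jiang's statements. His Th.~3 and Th.~4 are obtained from ours by increasing $\bar S$ to $\bar S/(1-\bar\rho)$, so they follow as well.

\subsection{Proofs}

\begin{lemma}\label{lm}
If $a_k+W(k,j)\le T$ for all $k=1,\dots,j$, then $d_j\le T$.
\end{lemma}

\begin{proof}
Place packets $1,\dots,j$ back to back, ending at $T$. Packet $k$ then starts at $t_k=T-W(k,j)$, and the hypothesis says $a_k\le t_k$. FIFO never falls behind this schedule: $d_0\le a_1\le t_1$, and by (\ref{eq-fifo}), $d_{k-1}\le t_k$ implies $d_k\le t_k+w_k=t_{k+1}$. Hence $d_j\le t_{j+1}=T$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th-db}}

For any $k\le j$, packets $k,\dots,j$ arrive in $[a_k,a_j]$. Dividing (\ref{eq-lb}) by $C_n$ and summing over the classes gives
\begin{equation}\label{eq-work}
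W(k,j)\le\rho\,(a_j-a_k)+S .
\end{equation}
As $\rho\le1$, Lemma~\ref{lm} applies with $T=a_j+S$, which is the bound.

The simultaneous bursts obey (\ref{eq-lb}) and need total service time $S$, so their last packet has delay $S$.
\qed

\subsubsection{Proof of Theorem \ref{th-bb}}

Assume $B(t)>0$. Arrival and departure times are nondecreasing, so the packets present at $t$ are consecutive, say $j,\dots,m$. They arrived in $[a_j,t]$, and $t-a_j<d_j-a_j\le S$. Thus (\ref{eq-lb}) gives the first bound.

Since $d_j>t$, the hypothesis of Lemma~\ref{lm} fails for $T=t$. So some $k\le j$ has $W(k,j)>t-a_k\ge a_m-a_k$. By (\ref{eq-work}) and $\rho\le1$,
$$
W(k,m)\le S+\rho\,W(k,j)\le S+W(k,j-1)+\rho\,w_j .
$$
Subtracting $W(k,j-1)$ leaves $W(j,m)\le S+\rho\,w_j$. The second bound follows, because $B(t)\le C_{max}W(j,m)$ and $w_j\le\max_n L_n/C_n$.
\qed

\subsubsection{Proof of Theorem \ref{th-gr}}

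Fix a class $n$ packet $j$. Let $X_k$ be the total length of the class $n$ packets among $k,\dots,j$, and put
$$
H=\max_{1\le k\le j}\{a_k+X_k/R\}\ \ge a_j .
$$
Among packets $k,\dots,j$, those of class $n$ need service time $X_k/C_n\le(1-\bar\rho)(H-a_k)$. As in (\ref{eq-work}), the others need at most $\bar\rho\,(a_j-a_k)+\bar S\le\bar\rho\,(H-a_k)+\bar S$. Adding, $W(k,j)\le H-a_k+\bar S$ for every $k\le j$, so Lemma~\ref{lm} gives
\begin{equation}\label{eq-H}
d_j\le H+\bar S .
\end{equation}
In (\ref{eq-grc}), the first class $n$ packet among $k,\dots,j$ arrives no earlier than $a_k$, and each of these class $n$ packets adds its length divided by $R$. Therefore $G_j\ge a_k+X_k/R$ for every $k\le j$. That is, $G_j\ge H$, and so $d_j\le G_j+\bar S$.
\qed

\subsubsection{Proof of Theorem \ref{th-sc}}

Given $t$, we find $s\in[0,t]$ with $A_n^*(t)\ge A_n(s)+\beta(t-s)$. If no class $n$ packet is present at $t$, take $s=t$. Otherwise let $j$ be the first one present, and let $k$ attain the maximum defining $H$ for this $j$. By (\ref{eq-H}), $X_k\ge R\,(d_j-a_k-\bar S)$. Since also $l_j\le X_k$ and $l_j\le L_n$,
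$$
X_k-l_j\ge\beta(d_j-a_k).
$$
Take $s=[t-(d_j-a_k)]^+\le t$, which is an integer if time is slotted. As $d_j>t$, either $s<a_k$ or $s=0$, and in both cases $A_n(s)$ counts only packets numbered below $k$. On the other hand, $A_n^*(t)$ counts every class $n$ packet numbered below $j$. Since $\beta$ is nondecreasing and $t-s\le d_j-a_k$,
$$
A_n^*(t)\ge A_n(s)+X_k-l_j\ge A_n(s)+\beta(t-s),
$$
as required.
\qed

\subsection{Comparison}\label{sec-4b}

The proof of the delay bound consists of the one-step induction in Lemma~\ref{lm} and the sum (\ref{eq-work}). Both known routes also need that sum. What has been removed is the exact description of the queue. We do not ask when the server was last idle, account for what it has served since, solve the recursion, or select a maximizing index. The known proofs of this bound were already short, so for Th.~\ref{th-db} alone the saving in length is modest.

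The saving is larger for the four results together, because the one lemma serves for all of them. The table lists the tools used in \cite{Jiang13} and what replaces them.

\begin{center}
\begin{tabular}{|l|p{6.6cm}|p{3.9cm}|}
\hline
 & In \cite{Jiang13} & Here \\ \hline
Th.~\ref{th-db} & Busy period analysis & Lemma~\ref{lm}, $T=a_j+S$ \\ \hline
Th.~\ref{th-bb} & Th.~\ref{th-db}, reference system, two imported service curves, backlog theorem & Th.~\ref{th-db}; Lemma~\ref{lm}, $T=t$ \\ \hline
Th.~\ref{th-gr} & Second busy period analysis & Lemma~\ref{lm}, $T=H+\bar S$ \\ \hline
Th.~\ref{th-sc} & Th.~\ref{th-gr}, cited conversion theorem & Derived from (\ref{eq-H}) \\ \hline
\end{tabular}
\end{center}

The new argument also loses less. The earlier proof of Th.~\ref{th-gr} charges cross traffic up to the departure time $d_j$ and then solves for $d_j$, which divides $\bar S$ by $1-\bar\rho$. Charging it up to $H$ avoids that step. For example, let $N=2$, $C_1=1$ Mbps, $C_2=100$ Mbps, $r_1=0.9$ Mbps and $\sigma_1=12$ kbit. Both versions guarantee class 2 a rate of 10 Mbps, but the error term falls from 120 ms to 12 ms. For single-rate FIFO, it is already known that the cross-traffic burst can be paid at the full server rate; see the residual service curves in \cite{Cruz98} and \cite[Ch.~6]{NetCal}.

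\section{Concluding Remarks}\label{sec-5}

Jiang's four results for a multiclass FIFO server with leaky-bucket inputs follow, under his load conditions, from a comparison with one back-to-back schedule. The only facts used about the system are (\ref{eq-fifo}) and (\ref{eq-lb}).

We close with the origin of the ingredients. Measuring traffic in service time, the example showing tightness, and the lower estimate of the clock $G_j$ are taken from \cite{Jiang13}. Lemma~\ref{lm} is not a new fact: it is equivalent to the upper-bound half of (\ref{eq-closed}), and its hypothesis is the classical feasibility condition for jobs with release times \cite{Horn74}, in the case of a common deadline. Its proof is a ``greedy stays ahead'' argument \cite[Ch.~4]{KT06}. Dividing the server among the classes in shares summing to one, as we do with $\bar\rho$ and $1-\bar\rho$, appears in the stochastic analysis of \cite{JM16}. Finally, the proof of Th.~\ref{th-sc} is a direct version, for the present case, of the known passage from guaranteed rate to service curve \cite{Jiang03, NetCal}.

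\end{document}
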